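# A square-root law for computationally sufficient statistics of Ising models

Claude

*Autonomous unpublished manuscript*

## Abstract

Jayakumar, Shukla, Vuffray, Lokhov and Misra proved that the couplings of an Ising model can be learned efficiently from moments whose order is linear in its $\ell_1$ width $\gamma$. We strengthen this theorem. At any fixed accuracy, order $O(\sqrt\gamma)$ suffices to learn the single-spin conditional probabilities of every model. Order $O(\sqrt{\gamma\log(1/\rho)})$ suffices for a coupling, where $\rho\ge e^{-4\gamma}/4$ measures how often its two spins are both free to flip. For tolerances independent of the number of spins, we determine the optimal order up to a constant factor, jointly in the width, $\rho$ and the accuracy. The width can also be replaced by the typical size of the local fields. As a consequence, the Sherrington–Kirkpatrick model can be learned at every temperature, to any fixed relative error, in polynomial time from moments of constant order.

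## 1 Introduction

Measurements of a physical system often yield low-order correlations rather than complete configurations. For Ising models, correlations of order two determine the parameters, but the inversion is computationally hard [2, 3]. With complete samples, efficient algorithms exist [4, 5, 6]. Jayakumar et al. [1] found a regime in between: an order proportional to the width of the model is enough for efficient learning.

The width is the largest local field over all configurations, including those that the system almost never visits. For the Sherrington–Kirkpatrick (SK) model on $p$ spins it is of order $\sqrt p$, and [1] leaves open whether this model can be learned from fewer statistics. This leads to the question:

*Which features of an Ising model determine the order of the statistics needed to learn it?*

We consider distributions on $\{-1,1\}^p$ of the form
$$\mu(\sigma)\propto\exp\Big(\sum_{u<v}\theta^*_{uv}\sigma_u\sigma_v+\sum_u\theta^*_u\sigma_u\Big).$$
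The *local field* at $u$ is $h_u=\theta_u^*+\sum_{v\ne u}\theta^*_{uv}\sigma_v$. The conditional mean of $\sigma_u$ given the other spins is $\tanh h_u$. The learner knows a width bound $\gamma\ge1$, meaning that $|\theta_u^*|+\sum_{v\ne u}|\theta^*_{uv}|\le\gamma$ for all $u$.

For a pair $u\neq v$, define
$$\pi_{uv}=\min_{a,b\in\{\pm1\}}\mu(\sigma_u=a,\sigma_v=b\mid\text{other spins}),\qquad \rho_{uv}=\mathbb E\,\pi_{uv}.$$
Any two of these four configurations differ by at most one flip of each spin. Therefore
$$\pi_{uv}\ge\tfrac14e^{-4\gamma},\qquad \pi_{uv}\ge\tfrac14e^{-2|h_u|-2|h_v|-8|\theta^*_{uv}|}\tag{1}$$
at every configuration. Our bounds are expressed through the function
$$\Phi(\Gamma,L)=\sqrt{\Gamma L}+\frac{L}{\log(e+L/\Gamma)},$$
which is increasing in both arguments and homogeneous of degree one.

To learn the couplings to accuracy $\epsilon<1$, Theorem 1 of [1] uses order $\Theta(\Phi(\gamma,\gamma+\log\frac1\epsilon))$. We show that, for couplings with $\rho_{uv}\ge\rho$, the optimal order is
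$$\Theta\big(\Phi(\gamma,L_*)\big),\qquad L_*=\log\tfrac1\epsilon+\min\{\gamma,\log\tfrac1\rho\}.\tag{2}$$
Here optimality is for $\gamma\ge2$, for $\rho,\epsilon$ below an absolute constant, and for tolerances independent of $p$, as in [1]. So at fixed accuracy, linear order is needed only when $\rho$ is exponentially small in $\gamma$. In the upper bound, $\gamma$ can further be replaced by a moment norm of $h_u$ under $\mu$. The consequences for fixed $\epsilon$ are as follows.

| Task | Order used in [1] | This work |
|---|---|---|
| Conditional probabilities of any model, in mean square | $\Omega(\gamma)$ | $O(\sqrt\gamma)$ |
| Couplings with $\rho_{uv}\ge\rho\ge e^{-4\gamma}/4$ | $\Theta(\gamma)$ | $O(\sqrt{\gamma\log(1/\rho)})$ |
| Bounded operator norm and fields, Frobenius error $\epsilon\sqrt p$ | $\Omega(\gamma)$ | $O(\sqrt\gamma)$ |
| SK model, relative Frobenius error $\epsilon$ | $\Theta(\sqrt p)$ | $O(1)$ |
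| SK model, all parameters to error $1/\mathrm{poly}(p)$ | $\Omega(\sqrt p)$ | $O(\log p/\log\log p)$ |

For fixed width and accuracy, our running time is $O(p^2)$, given random access to the statistics.

Like [1], we start from Interaction Screening [5], whose loss is $e^{-x}$ evaluated at a local energy $x$. In [1] the exponential is approximated on all of $[-\gamma,\gamma]$, which requires degree $\Omega(\gamma)$ [11]. However, the true local energy $\sigma_uh_u$ lies below $-a$ with probability at most $e^{-2a}$. It is therefore enough to be accurate on $[-a,\gamma]$ for a moderate $a$. Wrong parameters may produce energies far outside this interval. We control them by making the polynomial nonnegative and convex on the whole line.

### 1.1 Further Related Work

**Learning beyond bounded width.** Gaitonde and Mossel [7] learn the SK model at high temperature, and Chandrasekaran and Klivans [8] learn it at every fixed temperature. Both use complete samples. Our passage from conditional probabilities to single couplings follows [6, 7]. Our bound on SK local fields extends the spin-removal argument of [8] to several spins. The Gram matrix bound in Appendix B is of the type used by Chatterjee [9].

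**Polynomial losses.** The degree needed to approximate $e^{-x}$ on $[0,\Gamma]$ within $e^{-L}$ is $\Theta(\Phi(\Gamma,L))$ [11], and we use the Chebyshev expansions of [10, 11]. The arXiv source file of [1] contains an unfinished, commented-out note pointing to the square-root approximation of [10]. Polynomial losses give approximate sufficient statistics for regression in [12]. A convex loss built from Chebyshev polynomials is used for large-margin classification in [13]. Our loss must also recover conditional probabilities, and there is no margin.

**Moment matching.** Mixtures of product measures with matching moments give lower bounds for non-interactive classification in [15]. We combine this idea with the universality of Boltzmann machines [16] to obtain fully observed Ising models of bounded width.

**Notation.** We write $\mathbb E$ for expectation under $\mu$, and $\|f\|_{L^r}=(\mathbb E|f|^r)^{1/r}$. The parameters at $u$ form a vector $\underline\theta_u=(\theta_u,(\theta_{uv})_{v\ne u})$. An estimate $\hat{\underline\theta}_u$ defines a local field $\hat h_u$. The symmetric matrix of true couplings, with zero diagonal, is $J$. The Chebyshev polynomials are $\mathsf T_j$. Constants $C,C_1,\dots$ are absolute.

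## 2 Interaction screening with a convex polynomial loss

We treat four tasks in turn:

1. learning conditional probabilities and couplings (Theorem 1);
2. learning the interaction matrix in Frobenius norm (Theorem 2);
3. learning the SK model (Theorem 3);
4. showing that the order cannot be lowered (Theorem 4).

### 2.1 Moment table and main theorem

We use the observation model of [1].

**Definition 1.** A random table $S$ is a *$(D,\tau,\delta)$-approximate moment table* if, with probability at least $1-\delta$, we have $|S[K]-\mathbb E\prod_{i\in K}\sigma_i|\le\tau$ for all $K\subseteq[p]$ with $|K|\le D$.

Fix $u$ and let $y=(\sigma_u,(\sigma_u\sigma_v)_{v\neq u})\in\{\pm1\}^p$. For a polynomial $\phi$, our loss is
$$\mathcal L_u(\underline\theta)=\mathbb E\,\phi(\langle\underline\theta,y\rangle).$$
We minimize it over the $\ell_1$ ball of radius $\gamma$ by the Frank–Wolfe method [14].

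> **Algorithm 1: Convex polynomial screening**
>
> **Input:** table $S$, parameters $\gamma,\Gamma,L$, number of iterations $T$.
>
> Let $\phi$ be the polynomial of Lemma 1 below, with $R=6\Gamma$ and $A=2L+6$. For each $u$, set $\underline\theta^0=0$. For $t=0,\dots,T-1$:
>
> 1. Expand each coordinate of $\nabla\mathcal L_u(\underline\theta^t)=\mathbb E[y\,\phi'(\langle\underline\theta^t,y\rangle)]$ in moments. Substitute the entries of $S$ to obtain a vector $g^t$.
> 2. Let $z^t$ be a vertex of the $\ell_1$ ball of radius $\gamma$ that minimizes $\langle g^t,z\rangle$.
> 3. Set $\underline\theta^{t+1}=(1-\eta_t)\underline\theta^t+\eta_tz^t$, where $\eta_t=2/(t+2)$.
>
> **Output:** $\hat{\underline\theta}_u=\underline\theta^T$ for each $u$.

**Theorem 1.** *Let $1\le\Gamma\le\gamma$, $L\ge1$ and $\xi=e^{-L}$. There is an order $D=D(\Gamma,L)\le C\,\Phi(\Gamma,L)$ with the following property. Put*
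$$\tau=\xi^2(12\gamma/\Gamma)^{-D},\qquad T=\lceil1/\tau\rceil,$$
*and run Algorithm 1 on a $(D,\tau,\delta)$-approximate moment table. With probability at least $1-\delta$, every $u$ such that*
$$\|h_u\|_{L^{D+2L}}\le\Gamma\tag{3}$$
*satisfies*
$$\|\tanh\hat h_u-\tanh h_u\|_{L^2}\le\xi,\tag{4}$$
$$\min\{1,|\hat\theta_{uv}-\theta^*_{uv}|\}\le2\xi/\rho_{uv}\quad\text{for all }v\ne u.\tag{5}$$
*The algorithm uses $p^2\,T\min\{p,T\}^{O(D)}$ arithmetic operations and table look-ups.*

For $\Gamma=\gamma$, condition (3) always holds, so the theorem assumes nothing beyond the width bound of [1].

**Corollary 1.** *Let $0<\epsilon<1$ and $0<\rho\le1/4$, and let $L_*$ be as in (2). All couplings with $\rho_{uv}\ge\rho$ can be learned to accuracy $\epsilon$ from a table with*
$$D=O(\Phi(\gamma,L_*)),\qquad\tau=e^{-O(L_*+D)}.$$
*Empirical moments from $e^{O(L_*+D)}\log(p/\delta)$ samples each give such a table, whether or not the samples are shared.*

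*Proof.* By (1), we may replace $\rho$ by $\rho'=\max\{\rho,e^{-4\gamma}/4\}$. Apply Theorem 1 with $\Gamma=\gamma$ and $L=\log(2/(\rho'\epsilon))=O(L_*)$. By Hoeffding's inequality and a union bound, $2\tau^{-2}(D\log(ep)+\log\frac2\delta)$ samples suffice. ∎

The choice $\rho=e^{-4\gamma}/4$ covers every coupling of every model. It recovers Theorem 1 of [1], up to constant factors in $D$ and $\log(1/\tau)$. For fixed $\rho$ and $\epsilon$, the order falls to $O(\sqrt\gamma)$, and the factor $e^{8\gamma}$ in the sample size of [1] becomes $e^{O(\sqrt\gamma)}$.

**Proof of Theorem 1.** We first construct the loss. The next two lemmas are proved in Appendix A.

**Lemma 1 (Convex approximation).** *Let $R\ge1$, $A\ge3$ and $A_0=\min\{A,R\}$. There is an explicit polynomial $\phi(x)=\sum_j\phi_jx^j$ of degree $d=O(\Phi(R,A))$, nonnegative and convex on $\mathbb R$, such that*

- (i) $|\phi(x)-e^{-x}|\le e^{-2A}$ *for* $-A_0-1\le x\le R+1$;
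- (ii) $\phi(x)\le2e^{-x}$ *for* $x\le0$;
- (iii) $\sum_j|\phi_j|R^j\le6^{d+1}$.

When the true local field is $h$, the conditional loss of predicting $t$ is
$$\Lambda_h(t)=\frac{e^h\phi(t)+e^{-h}\phi(-t)}{2\cosh h}.$$
The following bound holds for every prediction, including those outside the interval of approximation.

**Lemma 2 (Approximate screening).** *For all real $h,t$ and all $r\ge d$,*
$$\Lambda_h(t)-\Lambda_h(h)\ge\tfrac1{12}(\tanh t-\tanh h)^2-4e^{-A}-6^{d+2}(|h|/R)^r.$$

Take $R=6\Gamma$ and $A=2L+6$, and define $D=d+5=O(\Phi(\Gamma,L))$. With $r=D+2L$, condition (3) gives
$$6^{d+2}\,\mathbb E(|h_u|/R)^r\le6^{-3-2L}\le\xi^2/216.$$
Also $4e^{-A}\le\xi^2/100$. Since $\mathcal L_u(\hat{\underline\theta}_u)=\mathbb E\Lambda_{h_u}(\hat h_u)$, Lemma 2 yields
$$\|\tanh\hat h_u-\tanh h_u\|_{L^2}^2\le12\big(\mathcal L_u(\hat{\underline\theta}_u)-\mathcal L_u(\underline\theta_u^*)\big)+\xi^2/4.\tag{6}$$

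We next bound the difference of losses. From now on we work on the event in Definition 1. By Lemma 1(iii),
$$M:=\sum_j|\phi_j|\gamma^j\le6^{d+1}(\gamma/\Gamma)^d.$$

**Lemma 3 (Robustness of the iteration).** *Let $G_t=\mathcal L_u(\underline\theta^t)-\mathcal L_u(\underline\theta^*_u)$. For $t\ge1$,*
$$G_t\le2\tau dM+\frac{8d^2M}{t+2}.$$

*Proof.* Each coordinate of the gradient is a linear combination of moments of order at most $d+1$. Its coefficients have absolute sum at most $\sum_jj|\phi_j|\gamma^{j-1}\le dM/\gamma$. Thus $\|g^t-\nabla\mathcal L_u(\underline\theta^t)\|_\infty\le\tau dM/\gamma$. The choice of $z^t$ and convexity give
$$\langle\nabla\mathcal L_u(\underline\theta^t),z^t-\underline\theta^t\rangle\le\langle\nabla\mathcal L_u(\underline\theta^t),\underline\theta_u^*-\underline\theta^t\rangle+2\tau dM\le-G_t+2\tau dM.$$
The second derivative of $\mathcal L_u$ along the segment from $\underline\theta^t$ to $z^t$ is at most $(2\gamma)^2d^2M/\gamma^2$. Hence
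$$G_{t+1}\le(1-\eta_t)G_t+2\eta_t\tau dM+2\eta_t^2d^2M.$$
The claim follows by induction, starting from $\eta_0=1$. ∎

We have $256d^2M\le(12\gamma/\Gamma)^{d+5}=\xi^2/\tau$. So $G_T\le\xi^2/16$, and (6) proves (4).

It remains to pass to the couplings. Let $Z=\hat h_u-h_u$, let $\chi$ be clipping to $[-1,1]$, and put
$$F=\operatorname{sech}^2(h_u)\,\chi(Z).$$
The following lemma, proved in Appendix B, gives (5).

**Lemma 4 (Curvature).** *If (4) holds, then $\|F\|_{L^2}\le3\xi$. For every $v\ne u$,*
$$\mathbb E|F|\ge2\rho_{uv}\min\{1,|\hat\theta_{uv}-\theta^*_{uv}|\},\qquad\mathbb E\operatorname{sech}^2h_u\ge4\rho_{uv}.$$

Finally, each iterate has at most $\min\{p,T\}$ nonzero entries. Each of the $p^2T$ gradient coordinates therefore costs $\min\{p,T\}^{O(D)}$ operations. ∎

### 2.2 Structure learning and magnetic fields

Suppose that every spin satisfies (3), that $\rho_{uv}\ge\rho$ for all pairs, and that $\epsilon=2\xi/\rho<1$. If all nonzero couplings have magnitude at least $\alpha>2\epsilon$, then thresholding at $\alpha/2$ recovers the graph.

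The same run also estimates the fields. By Lemma 4, some configuration has $|\chi(Z)|\le3\xi/(4\rho)\le\epsilon$. The $p-1$ coupling errors contribute at most $(p-1)\epsilon$ to $Z$, so
$$|\hat\theta_u-\theta^*_u|\le p\epsilon.\tag{7}$$

### 2.3 Learning under a spectral prior

In dense models the couplings are small, and a constant entrywise error is uninformative. A bound on the operator norm lets us control the whole matrix while keeping $L$ independent of $p$.

Let $\hat J$ have zero diagonal, with row $u$ taken from $\hat{\underline\theta}_u$. Let $\tilde J$ be obtained from $\hat J$ by lowering every singular value above $B$ to $B$.

**Theorem 2.** *Let $B\ge1$, $\|J\|_{\rm op}\le B$ and $0<\epsilon<1$. In the setting of Theorem 1, suppose that all but at most $\epsilon^2p/(64B^2)$ spins satisfy both (3) and $\mathbb E|h_u|\le H$. If*
$$L\ge8H+23B+\log(1/\epsilon),$$
*then $\|\tilde J-J\|_F\le\epsilon\sqrt p$ with probability at least $1-\delta$.*

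The proof is in Appendix B.

**Corollary 2.** *Let $B\geq1$ and $0<\epsilon<1$. Every model with $\|J\|_{\rm op}\le B$ and $\max_u|\theta^*_u|\le B$ can be learned to Frobenius error $\epsilon\sqrt p$ from order $O(B\sqrt{\gamma/\epsilon}+B^2/\epsilon)$.*

*Proof.* At every configuration, $\sum_uh_u^2\le4B^2p$. By Markov's inequality, Theorem 2 applies with $\Gamma=\gamma$ and $H=16B^2/\epsilon$. ∎

### 2.4 Learning the Sherrington–Kirkpatrick model

Let $\theta^*_{uv}=\beta_0g_{uv}/\sqrt p$, where the $g_{uv}$, $u<v$, are independent standard Gaussians or independent uniform signs. The fields are deterministic. Let $\beta\ge1$ be a fixed known upper bound on $\beta_0>0$ and on all $|\theta_u^*|$. Note that $\|J\|_F/\sqrt p\to\beta_0$.

**Theorem 3.** *As $p\to\infty$, each of the following holds with probability $1-o(1)$ over the couplings.*

*(a) For fixed $0<\epsilon<1$, order $D=O(\beta^2+\log(1/\epsilon))$ suffices to obtain $\|\tilde J-J\|_F\le\epsilon\sqrt p$.*

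*(b) For fixed $b>0$, order $D=O_b(\log p/\log\log p)$ suffices to learn every coupling and field to accuracy $p^{-b}$.*

*In both cases the tolerance is $p^{-O(D)}$, the running time is $p^{O(D)}$, and the success probability over the table is at least $1-\delta$.*

Part (a) uses polynomial time and polynomially many samples, throughout the spin glass phase. The proof is in Appendix C.

### 2.5 Optimality of the order

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\gamma\ge2$ and $\rho,\epsilon\in(0,c]$, and let $D$ be an integer with $1\le D\le c\,\Phi(\gamma,L_*)$. For every $\tau>0$ there are two Ising models on a common set of spins such that:*

- *both have width at most $\gamma$, and $\rho_{uv}\ge\rho$ for all pairs;*
- *their moments of order at most $D$ differ by at most $\tau$;*
- *one of their couplings differs by more than $2\epsilon$.*

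The exact table of either model is a valid approximate table for both. So, for tolerances independent of $p$, no estimator improves the order in Corollary 1 by more than a constant factor, whatever its running time. The proof is in Appendix D.

## 3 Conclusion

Two quantities govern the order of statistics needed to learn a coupling: the typical size of the local field, and the logarithm of how rarely the two spins are free together. At fixed accuracy the order is at most proportional to their geometric mean, as long as the second does not exceed the first. Both can be of order $\gamma$, which explains the linear bound of [1].

Two limitations remain. Theorem 4 makes no claim about tolerances that shrink with $p$. For the SK model, we do not know whether a constant order suffices for efficient learning to inverse polynomial accuracy at low temperature.

## A Technical Lemmas

### A.1 Proof of Lemma 1

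**Case $A\ge R$.** Take $\phi=P_d$, the Taylor polynomial of $e^{-x}$ of even degree $d\ge2R$. For $x\le0$ we have $0<P_d(x)\le e^{-x}$, which gives (ii). For $x>0$, the Lagrange remainder gives $P_d(x)>e^{-x}$. Thus every even Taylor polynomial is positive, and $P_d''=P_{d-2}>0$.

On $[-2R,2R]$ the error is at most $\sum_{j\ge d}(2R)^j/j!\le(2eR/d)^d$. This is at most $e^{-2A}$ when $d$ is a large enough multiple of $A/\log(e+A/R)$. This gives (i).

**Case $A<R$.** Let $X$ be the difference of two independent Poisson variables of mean $R/2$, so that $\mathbb Ee^{sX}=e^{R(\cosh s-1)}$ for complex $s$. Put $c_j=\Pr[X=j]=e^{-R}I_{|j|}(R)$, where $I_j$ is the modified Bessel function. These numbers decrease in $|j|$. Chernoff's bound at $s=\log(1+k/R)$, with the inequality $z/(1+z)\le\log(1+z)$, gives
$$\Pr[X\ge k]\le\zeta:=(1+k/R)^{-k/2}.$$
In particular $c_{2k}\le\zeta/k$. Choose $k=\lceil C\sqrt{RA}\rceil$ with $C$ large. Then $k^2\ge R$ and $\log(1/\zeta)\ge\frac12CA\log(1+C)$.

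Write $w=1-x/(6R)$. The generating function gives $e^{-x/6}=\sum_{j\in\mathbb Z}c_j\mathsf T_{|j|}(w)$. Define
$$q(x)=\sum_{|j|<2k}c_j\mathsf T_{|j|}(w).$$
For $x\le0$ all terms of the series are positive, so $0\le q(x)\le e^{-x/6}$.

For $0<x\le12R$, write $w=\cos\vartheta$ with $\vartheta\in(0,\pi]$, so that $\sin^2(\vartheta/2)=x/(12R)$. Summation by parts bounds $|\sum_{j\ge2k}c_j\cos j\vartheta|$ by $c_{2k}/\sin(\vartheta/2)$. Hence
$$|q(x)-e^{-x/6}|\le2\zeta\min\{1,\sqrt{12/x}\}\le8\zeta(1+x)^{-1/2}.$$
Since $e^{-x/6}\le2(1+x)^{-1/2}$ and $\zeta\le1/8$, it follows that
$$|q(x)^6-e^{-x}|\le C_1\zeta(1+x)^{-3}\qquad(0\le x\le12R).$$
This decay lets us integrate twice without losing a factor of $R$. Set
$$\psi(x)=\int_x^{12R}(s-x)\,q(s)^6\,ds.$$
Then $\psi''=q^6\ge0$ and $\psi(12R)=\psi'(12R)=0$. So $\psi$ is convex and nonnegative on $\mathbb R$, of degree at most $12k$. Comparison with $e^{-x}=\int_x^\infty(s-x)e^{-s}ds$ gives
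$$|\psi(x)-e^{-x}|\le C_1\zeta+(1+12R)e^{-12R}\le e^{-3A-1}\qquad(0\le x\le12R),$$
$$\psi(x)\le e^{-x}+C_1\zeta(1+|x|)\le2e^{-x}\qquad(x\le0).$$
As $R+A+2\le12R$, the polynomial $\phi(x)=e^{A+1}\psi(x+A+1)$ satisfies (i) and (ii).

**Coefficients.** In both cases $|\phi|\le2$ on $[0,R]$. Thus $\phi(Rs)=\sum_{j\le d}a_j\mathsf T_j(1-2s)$ with $|a_j|\le4$. The roots of $\mathsf T_j(1-2s)$ are positive, so its coefficients alternate in sign and have absolute sum $\mathsf T_j(3)\le6^j$. Summing over $j$ gives (iii). ∎

### A.2 Proof of Lemma 2

By symmetry, assume $h\ge0$.

**Case $h\le A_0$.** For $|t|\le A_0+1$, Lemma 1(i) gives
$$\Lambda_h(t)-\Lambda_h(h)\ge\frac{\cosh(t-h)-1}{\cosh h}-2e^{-2A}\ge\tfrac13(\tanh t-\tanh h)^2-2e^{-2A}.\tag{8}$$
The second inequality follows from
$$(\tanh t-\tanh h)^2=\frac{\cosh^2(t-h)-1}{\cosh^2t\,\cosh^2h},\qquad\cosh(t-h)+1\le3\cosh t\cosh h.$$

For $|t|>A_0+1$, put $t'=\operatorname{sign}(t)(A_0+1)$. Then $|t'-h|\ge1$, so the middle expression in (8), evaluated at $t'$, is at least $e^{-A}/2-2e^{-2A}>0$. Convexity therefore gives $\Lambda_h(t)\ge\Lambda_h(t')$. Moreover,
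$$1-\tanh(A_0+1)\le2e^{-2}(1-\tanh h).$$
For either sign of $t$, this implies $|\tanh t-\tanh h|\le2|\tanh t'-\tanh h|$. Applying (8) at $t'$ proves the claim.

**Case $A_0<h\le R$.** Here $A_0=A$. By (i) and (ii),
$$\Lambda_h(h)\le\phi(h)+e^{-2h}\phi(-h)\le3e^{-A}+e^{-2A}.$$
For every real $t$ we have $\phi(t)\ge\min\{1,e^{-t}\}-e^{-A}$. This follows from (i) on $[-A-1,R+1]$, from nonnegativity to the right of that interval, and from convexity to the left of it. Also $\Lambda_h(t)\ge\phi(t)/2$, and
$$(\tanh t-\tanh h)^2\le2(1-\tanh t)+2(1-\tanh h)\le4\min\{1,e^{-t}\}+4e^{-2A}.$$
Together these give $\Lambda_h(t)-\Lambda_h(h)\ge\frac18(\tanh t-\tanh h)^2-4e^{-A}$.

**Case $h>R$.** By (iii), $\Lambda_h(h)\le6^{d+1}(h/R)^d$. The claim follows because $\Lambda_h(t)\ge0$ and $(\tanh t-\tanh h)^2\le4$. ∎

## B Curvature bounds

Fix $u$, and write $\Delta_v=\hat\theta_{uv}-\theta^*_{uv}$ and $w=\operatorname{sech}^2h_u$. Once $v$ is fixed, subscripts $\pm$ denote values at $\sigma_v=\pm1$. We put $\partial_vf=(f_+-f_-)/2$.

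### B.1 Proof of Lemma 4

The addition formula for $\tanh$ gives
$$|\tanh(h+z)-\tanh h|=\frac{\operatorname{sech}^2h\,|\tanh z|}{1+\tanh h\tanh z}\ge\tfrac38\operatorname{sech}^2h\,|\chi(z)|.$$
Thus $\|F\|_{L^2}\le3\xi$.

Condition on all spins except $u$ and $v$. Let $P(a,b)$ be the conditional law of $(\sigma_u,\sigma_v)$, and let $P_b=P(+,b)+P(-,b)$. Then
$$P_bw_b=\frac{4P(+,b)P(-,b)}{P_b}\ge2\pi_{uv}.\tag{9}$$
Summing over $b$ and averaging gives $\mathbb Ew\ge4\rho_{uv}$. Since $Z_+-Z_-=2\Delta_v$, one value of $b$ has $|Z_b|\ge|\Delta_v|$. Keeping only this term in $\sum_bP_bw_b|\chi(Z_b)|$ and averaging gives the bound on $\mathbb E|F|$. ∎

### B.2 Proof of Theorem 2

**A Bessel inequality.** Let $s_v=\operatorname{sech}^2h_v$ and $r_v=\sigma_v-\tanh h_v$. Conditioning on all spins except $v$ shows that $\mathbb E[fr_v]=\mathbb E[s_v\partial_vf]$ for every $f$.

The Gram matrix of the $r_v$ has diagonal entries at most $1$. For $v\ne k$, Taylor's theorem and $|\tanh''|\le1$ give
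$$\mathbb E[r_vr_k]=-\mathbb E[s_v\partial_v\tanh h_k]=-\mathbb E[s_vJ_{vk}s_k]+e_{vk},\qquad|e_{vk}|\le J_{vk}^2.$$
The matrix $\mathbb E[\operatorname{diag}(s)J\operatorname{diag}(s)]$ has norm at most $B$. The matrix $(e_{vk})$ has absolute row and column sums at most $B^2$. The Gram matrix therefore has norm at most $3B^2$, and
$$\sum_v\big(\mathbb E[s_v\partial_vf]\big)^2\le3B^2\|f\|_{L^2}^2.\tag{10}$$

**Error in one row.** Let $U$ be the set of spins that satisfy both hypotheses. By (1) and Jensen's inequality, pairs in $U$ have $\rho_{uv}\ge\rho:=\frac14e^{-4H-8B}$. The assumption on $L$ gives $\xi\le\epsilon\rho^2/(30B)$.

Fix $u\in U$ and $v\ne u$. Each of the two conditional probabilities of $\sigma_v$ is at least $s_v/4$. Hence, by Theorem 1 and Lemma 4,
$$\mathbb E[s_v(|F_+|+|F_-|)]\le4\mathbb E|F|\le12\xi.\tag{11}$$
Put $w_*=\min\{w_+,w_-\}$ and $a_v=\mathbb E[s_vw_*\partial_v\chi(Z)]$. Since $\log\operatorname{sech}^2$ is $2$-Lipschitz, $w_\pm-w_*\le4|J_{uv}|w_\pm$. Consequently
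$$|\partial_vF-w_*\partial_v\chi(Z)|\le2|J_{uv}|(|F_+|+|F_-|).$$
Now (10), (11) and $\sum_vJ_{uv}^2\le B^2$ give $\|a\|_2\le6B\xi+24B\xi=30B\xi$.

We can write $\partial_v\chi(Z)=\kappa\Delta_v$ with $0\le\kappa\le1$. Here $\kappa=1$ unless $|Z_+|>1$ or $|Z_-|>1$, and in those cases $w_*\le|F_+|+|F_-|$. Thus $\kappa w_*\ge w_*-|F_+|-|F_-|$ always. By (9) and its counterpart with $u,v$ exchanged, $s_vw_*\ge4\pi_{uv}^2$. For $v\in U$ we obtain
$$|a_v|\ge(4\rho^2-12\xi)|\Delta_v|\ge2\rho^2|\Delta_v|.$$
It follows that $\sum_{v\in U\setminus\{u\}}\Delta_v^2\le(15B\xi/\rho^2)^2\le\epsilon^2/4$.

**Exceptional spins.** Write $\hat J=J+E_1+E_2$, where $E_1$ is the restriction of $\hat J-J$ to $U\times U$. Then $\|E_1\|_F\le\epsilon\sqrt p/2$, and $E_2$ has rank at most $k=2(p-|U|)$.

Let $\mathcal P$ lower singular values to $B$. It is the Frobenius projection onto the convex set $\{\|\cdot\|_{\rm op}\le B\}$, so it is $1$-Lipschitz. By Weyl's inequality, $J+E_2$ has at most $k$ singular values above $B$. Hence $\mathcal P(J+E_2)-J$ has rank at most $2k$ and operator norm at most $2B$. Therefore
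$$\|\tilde J-J\|_F\le\|E_1\|_F+2B\sqrt{2k}\le\epsilon\sqrt p.\qquad∎$$

## C Proof of Theorem 3

We have $\|J\|_{\rm op}\to2\beta_0$ in probability [18]. With probability $1-o(1)$, we may therefore use $B=3\beta$ and $\gamma=4\beta\sqrt p$. Write $\mathbb E_J$ for the unconditional average over the couplings.

**Lemma 5.** *For $s\ge1$ and every set $V$ of $m$ spins,*
$$\mathbb E_J\mathbb E\exp\Big(s\sum_{u\in V}|h_u|\Big)\le e^{8m\beta^2s^2}.$$

*Proof.* Let $W$ be the sum of the energy terms that involve $V$, and let $\nu$ be the model with these terms deleted. Under $\nu$, the spins in $V$ are uniform, mutually independent, and independent of the rest. So $\mathbb E_\nu W=0$ and $\mathbb E_\nu e^W\ge1$. Consequently
$$\mathbb E\exp\Big(s\sum_{u\in V}|h_u|\Big)\le\sum_{\eta\in\{\pm1\}^V}\mathbb E_\nu\exp\Big(W+s\sum_{u\in V}\eta_uh_u\Big).$$
Fix $\sigma$ and $\eta$. The exponent contains at most $mp$ couplings, with coefficients of magnitude at most $3s$. It also contains $m$ fields, with coefficients of magnitude at most $2s$. These couplings are independent of $\nu$. Averaging over them gives the bound $2^m\exp(\frac92m\beta^2s^2+2m\beta s)\le e^{8m\beta^2s^2}$. ∎

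Suppose $1\le\Gamma\le L$ and $L\ge\beta^2$, and put $s=\sqrt L/\beta$. The exponent in (3) then satisfies $r=D+2L=O(L)$. If $\mathbb Ee^{s|h_u|}\le e^{10L}$, then $(s|h_u|-10L)_+$ is stochastically dominated by a standard exponential variable. That variable has $L^r$ norm at most $r$. Hence
$$\mathbb Ee^{s|h_u|}\le e^{10L}\quad\Longrightarrow\quad\|h_u\|_{L^r}\le\frac{10L+r}{s}\le C_2\beta\sqrt L.\tag{12}$$

**Part (a).** Take $L=C_3(\beta^2+\log\frac1\epsilon)$ and $H=\Gamma=L/16$. For large $C_3$,
$$C_2\beta\sqrt L\le\Gamma,\qquad e^{-L}\le\frac{\epsilon^2}{64B^2},\qquad L\ge8H+23B+\log\tfrac1\epsilon.$$
Let $Y=p^{-1}\sum_u\mathbb Ee^{s|h_u|}$, and fix an integer $m$. By Jensen's inequality, $\mathbb E_JY^m$ is at most the average of $\mathbb E_J\mathbb E\prod_{i\le m}e^{s|h_{u_i}|}$ over all $m$-tuples of spins.

By Lemma 5, a tuple of distinct spins contributes at most $e^{8mL}$. The other tuples form a fraction at most $m^2/p$. Each contributes at most $e^{8m^2L}$, by the AM–GM inequality and Lemma 5 for one spin. Thus
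$$\Pr[Y>e^{9L}]\le e^{-mL}+o(1).$$
As $m$ is arbitrary, $Y\le e^{9L}$ with probability $1-o(1)$. On this event, all but at most $e^{-L}p$ spins satisfy the hypothesis of (12). Theorem 2 applies, with $D=O(L)$.

**Part (b).** Take $L=(b+2)\log p$ and $\Gamma=C_2\beta\sqrt L$, which is at most $L$ for large $p$. By Lemma 5, Markov's inequality and a union bound, the hypothesis of (12) holds for all spins with probability at least $1-pe^{-2L}$.

By (1) and Jensen's inequality, all pairs then have $\rho_{uv}\ge\frac14e^{-4\Gamma-8B}=p^{-o(1)}$. By (5) and (7), every parameter has error at most $p^{-b-1+o(1)}$. The order is $O(\Phi(\Gamma,L))=O(L/\log L)$.

In both parts, the tolerance and running time follow from Theorem 1. ∎

## D Proof of Theorem 4

Put $R=\gamma/4$. For a finitely supported signed measure $\lambda$ on $[-R,R]$, write $\|\lambda\|=\sum_ae^{|a|}|\lambda(a)|$. Let $\delta_a$ be the unit mass at $a$.

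### D.1 Matching moments of a local field

**Lemma 6.** *Let $D\ge1$ and $t>0$. In each of the two cases below, there are finitely supported signed measures $\lambda,\omega$ on $[-R,R]$ with $|\omega|\le\lambda-\delta_0$ and*
$$\sum_aP(a)e^{\sigma a}\omega(a)=t\sigma\sum_aP(a)e^{\sigma a}\lambda(a)\qquad(\sigma=\pm1,\ \deg P\le D).\tag{13}$$

- (i) *If $D\le R/8$ and $t\le1/6$, one can take $\|\lambda\|\le1+8te^A$, where $A=1+16D^2/R$.*
- (ii) *If $D>R/8$ and $t\le(C_4D/R)^{-3D}$, one can take $\|\lambda\|\le2$.*

*Proof.* We construct a linear map $\mathcal T$ on measures on a finite set containing $0$, such that $\omega=t\mathcal T\lambda$ satisfies (13) for every $\lambda$. Let $|\mathcal T|$ be its entrywise absolute value, and set
$$\lambda=\sum_{k\ge0}t^k|\mathcal T|^k\delta_0.$$
If the series converges, then $|\omega|\le t|\mathcal T|\lambda=\lambda-\delta_0$. It remains to construct $\mathcal T$ and bound the series.

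*Case (i).* Here $R\ge8$ and $A\le R/2$. Let $N_+$ be the $D+1$ Chebyshev extreme points of $[A,R]$, and let $\ell_b$, $b\in N_+$, be their Lagrange polynomials. For $x<A$ the signs of $\ell_b(x)$ alternate, so
$$\sum_b|\ell_b(x)|=\mathsf T_D\Big(1+\frac{2(A-x)}{R-A}\Big)\le\exp\Big(2D\sqrt{\frac{A-x}{R-A}}\Big).$$
At $x=-a$ with $a\ge A$, this is at most $e^{4D\sqrt{a/R}}\le e^a$. At $x=0$ it is at most $e^A$.

Let $N=N_+\cup(-N_+)$. For $\lambda$ on $N\cup\{0\}$, define $Q\lambda\in\mathbb R^N$ by
$$(Q\lambda)(\sigma b)=\sum_a\ell_b(\sigma a)e^{\sigma a}\lambda(a)\qquad(b\in N_+,\ \sigma=\pm1).$$
For $a\in N$, the vector $e^{-|a|}Q\delta_a$ is the unit vector at $a$ plus a vector of $\ell_1$ norm at most $e^{-|a|}\le1/2$. Therefore
$$\tfrac12\|\lambda\|\le\|Q\lambda\|_1\le\tfrac32\|\lambda\|\quad\text{for }\lambda\text{ supported on }N,\qquad\|Q\delta_0\|_1\le2e^A.$$
In particular, $Q$ is a bijection from measures on $N$ to $\mathbb R^N$. Define $\mathcal T\lambda$ to be the measure on $N$ with $(Q\mathcal T\lambda)(\sigma b)=\sigma(Q\lambda)(\sigma b)$. This gives (13).

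We have $\|\mathcal T\delta_a\|\le3\|\delta_a\|$ for $a\in N$, and $\|\mathcal T\delta_0\|\le4e^A$. The series thus has norm at most $1+4te^A/(1-3t)\le1+8te^A$.

*Case (ii).* Use the nodes $j\eta$, $0\le j\le2D+1$, where $\eta=R/(2D+1)<4$. Identify a measure $\lambda$ with the polynomial $f(z)=\sum_j\lambda(j\eta)z^j$. The sum on the right of (13) is a linear function of the derivatives of $f$ of order at most $D$ at $z_\sigma=e^{\sigma\eta}$.

Let $c_i$ be the Taylor coefficients of $f(z)/(z-z_-)^{D+1}$ at $z_+$. Put
$$\mathcal Tf(z)=2(z-z_-)^{D+1}\sum_{i\le D}c_i(z-z_+)^i-f(z).$$
This polynomial has degree at most $2D+1$. Up to order $D$, it agrees with $f$ at $z_+$ and with $-f$ at $z_-$, as required.

Since $z_+-z_-\ge2\eta$, Cauchy's estimate on the circle $|z-z_+|=\eta$ gives
$$|c_i|\le\|\lambda\|(e^4+4)^{2D+1}\eta^{-D-1-i}.$$
Expanding the products and using $e^R\le e^{8D}$, we see that $\mathcal T$ has operator norm at most $(C/\eta)^{2D+1}\le\frac12(C_4D/R)^{3D}$. The same bound holds for $|\mathcal T|$, so the series has norm at most $2$. ∎

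We apply Lemma 6 with $t=\sqrt\epsilon$. The definition of $\Phi$ gives $\Phi\log(1+\Phi/\gamma)\le CL_*$ for $\Phi=\Phi(\gamma,L_*)$. Hence
$$D\log(1+D/\gamma)\le CcL_*.\tag{14}$$
Let $c$ be small. If $D\le R/8$, then (14) gives $2A\le2+\frac12\log\frac1{\rho\epsilon}$, and case (i) yields
$$\rho\|\lambda\|^2\le2\rho+128e^2\sqrt{\rho\epsilon}.$$
If $D>R/8$, then (14) forces $L_*\ge2\gamma$. Thus $\log(1/t)\ge L_*/4\ge3D\log(C_4D/R)$, again by (14), and case (ii) applies. In either case, for small enough $c$,
$$\rho\le e^{-12}/(8\|\lambda\|^2).\tag{15}$$

### D.2 Construction of the two models

We may assume $\tau\le1$.

**Step 1: two spins in random fields.** Define probability laws
$$\Pi_\pm(a,b,\sigma_1,\sigma_2)\propto\big(\lambda(a)\lambda(b)\mp\omega(a)\omega(b)\big)\,e^{a\sigma_1+b\sigma_2}\,(1\pm\epsilon\sigma_1\sigma_2).$$
The weights are nonnegative. Fix $\sigma_1,\sigma_2$ and sum the weights against $a^ib^j$, with $i,j\le D$. By (13), the result is
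$$(1-\epsilon^2)\sum_{a,b}a^ib^je^{a\sigma_1+b\sigma_2}\lambda(a)\lambda(b)$$
for both signs. So the two laws give the same expectation to $a^ib^jf(\sigma_1,\sigma_2)$ for every $f$.

The total weight is at most $4\|\lambda\|^2$. The weight of $\{a=b=0\}$ is at least $4$, because $|\omega(0)|\le\lambda(0)-1$. Hence $\Pi_\pm(a=b=0)\ge\|\lambda\|^{-2}$. Finally, $1\pm\epsilon\sigma_1\sigma_2$ is proportional to $e^{\pm\vartheta\sigma_1\sigma_2}$, where $\vartheta=\operatorname{artanh}\epsilon\in(\epsilon,1/2)$.

**Step 2: fields as averages of spins.** Given $(a,b)$, let $P_{ab}$ be the product law on $s\in\{\pm1\}^{2k}$ whose first $k$ coordinates have mean $a/R$ and whose last $k$ have mean $b/R$. Let $\hat a$ and $\hat b$ be $R$ times the averages of the two halves of $s$. Define
$$g_\pm(s)=\sum_{a,b}\big(\lambda(a)\lambda(b)\mp\omega(a)\omega(b)\big)P_{ab}(s),$$
$$\nu_\pm(s,\sigma_1,\sigma_2)\propto g_\pm(s)\,e^{\hat a\sigma_1+\hat b\sigma_2\pm\vartheta\sigma_1\sigma_2}.$$
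Consider also the law obtained by sampling from $\Pi_\pm$ and then drawing $s\sim P_{ab}$. By Step 1, its moments of order at most $D$ do not depend on the sign. By the law of large numbers, its total variation distance from $\nu_\pm$ tends to zero as $k\to\infty$. We can therefore fix $k$ so that:

- **(P1)** the moments of $(s,\sigma_1,\sigma_2)$ of order at most $D$ differ between the two signs by less than $\tau/2$;
- **(P2)** under both laws, the event $\{|\hat a|,|\hat b|\le1\}$ has probability greater than $\frac12\|\lambda\|^{-2}$.

Both properties survive small perturbations of the laws.

**Step 3: pairwise interactions.** We use the construction of [16]. Perturb $g_\pm$ to be positive, and rescale so that $g_\pm>1$. For each $z\in\{\pm1\}^{2k}$, introduce a spin $x_z$ with energy
$$\tfrac12(1+x_z)\big[\log(g_\pm(z)-1)+K(\langle z,s\rangle-2k)\big].$$
Summing over $x_z$ gives a factor that tends, as $K\to\infty$, to $g_\pm(z)$ if $s=z$ and to $1$ otherwise. Use these terms in place of the factor $g_\pm(s)$. For a large fixed $K$, we obtain Ising models $\nu'_\pm$ on $(s,x,\sigma_1,\sigma_2)$ that satisfy (P1) and (P2).

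**Step 4: reducing the width and hiding the auxiliary spins.** Replace each spin $j$ of $(s,x)$ by a block of $n$ spins, with average $\bar\sigma_j$. Put $m_j=1/2$ for the $s$-blocks and $m_j=\tau/4$ for the $x$-blocks. Couple every pair inside block $j$ with strength $\beta_j/n$, where
$$\beta_j=\operatorname{artanh}(m_j)/m_j\in(1,1.1).$$
Add the energy of $\nu'_\pm$, with spin $j$ replaced by $\bar\sigma_j/m_j$. This defines Ising models $\mu_\pm$. Their couplings between $\sigma_1$ and $\sigma_2$ differ by $2\vartheta>2\epsilon$.

An isolated block is a Curie–Weiss model at inverse temperature $\beta_j>1$. Its average converges in law, as $n\to\infty$, to the uniform law on $\{\pm m_j\}$ [17]. The added energy is a fixed bounded continuous function of the block averages and of $\sigma_1,\sigma_2$. Hence, under $\mu_\pm$, the vector $((\bar\sigma_j/m_j)_j,\sigma_1,\sigma_2)$ converges in law to $\nu'_\pm$. We check the remaining claims for large $n$.

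*Width.* A block spin has width at most $\beta_j+O(1/n)\le2$. The spins $\sigma_1,\sigma_2$ have width $2R+\vartheta\le\gamma$.

*Moments.* Given the block averages and $\sigma_1,\sigma_2$, the blocks are independent and exchangeable. A product of at most $D$ distinct block spins, with $k_j$ from block $j$, thus has conditional mean $\prod_j\bar\sigma_j^{k_j}+O(D^2/n)$.

If a monomial meets an $x$-block, its limiting mean has magnitude at most $\tau/4$ in both models. Otherwise its limiting mean is $2^{-\sum_jk_j}$ times a moment covered by (P1). The number of patterns $(k_j)$ does not depend on $n$. So, for large $n$, all moments of order at most $D$ differ by less than $\tau$.

*Lower bound on $\rho_{uv}$.* Consider the event that the fields exerted by the blocks on $\sigma_1$ and on $\sigma_2$ both have magnitude below $3/2$. By (P2), it has probability at least $\frac12\|\lambda\|^{-2}$ for large $n$. On this event, every local field has magnitude at most $2$. Every coupling has magnitude at most $1/2$. By (1) and (15), all pairs satisfy
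$$\rho_{uv}\ge\tfrac14e^{-12}\cdot\tfrac12\|\lambda\|^{-2}\ge\rho.\qquad∎$$
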